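# Proving Weighted Comparator Network Rewriting Correct with Least Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer set programming (ASP) expresses optimization problems as logic programs with linear objective functions. Bomanson and Janhunen rewrite such an objective by attaching a comparator network to its atoms and moving its weights into the network. Their main theorem states that the answer sets before and after the rewriting are in a value-preserving bijection, provided that the program and the network share exactly the input atoms. In this paper, we give a shorter proof that starts from the definitions and invokes no earlier result. The idea is to define the image of an answer set as its least superset satisfying the rules of the network. This one property yields both the bijection and the equations of the comparators, so it replaces the splitting set theorem as well as an induction over the network. The proof covers all comparator networks and decompositions, and it allows weight to be moved in any amounts and in any order.

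**KEYWORDS:** answer set programming, comparator network, least model, optimization rewriting

## 1 Introduction

Answer set programming (ASP) (Brewka et al. 2011) represents the solutions of a problem as the answer sets of a logic program, and ranks them by a weighted sum of literals. The effort of proving a solution optimal can depend heavily on the atoms in which this sum is written. *Optimization rewriting* (Bomanson et al. 2016) exploits this by defining new atoms and restating the sum in terms of them.

Bomanson and Janhunen (2020) take the new atoms from a *comparator network*, a circuit whose gates put pairs of values in order. They decompose the network into components and move weight from the inputs of each component to its outputs. Their main result, Theorem 3 of that paper, concerns ground programs of normal rules and nogoods that share with the network exactly its input atoms. It gives a bijection between the old and the new answer sets that preserves objective values.

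Their proof compares the program with a separately defined evaluation of the network. An induction over levels matches the two (their Lemma 1). A permutation argument shows that moving weight across a whole network is harmless (Theorem 1). This is extended to one component (Lemma 2, whose proof is omitted as analogous) and then to decompositions (Theorem 2). Finally, the splitting set theorem of Lifschitz and Turner (1994) is quoted and applied in both directions.

In this paper, we define the bijection by minimality instead of by evaluation: $f(M)$ is the least superset of $M$ that satisfies the rules of the network. Answer sets are also defined by minimality, so each direction of the correspondence takes a few lines and no splitting theorem is needed. Minimality further says that a new atom is true exactly when the body of one of its rules is true. These conditions are already the equations of the comparators, so no induction is needed either. What remains is one count of true atoms.

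The theorem, the bijection as a map, and the insight that comparators conserve the number of true signals are all due to Bomanson and Janhunen. Our contribution is the shorter derivation, which consists of Lemma 1 and the proof of Theorem 1 below.

We proceed as follows. Section 2 fixes the definitions, and Section 3 contains the counting argument. Section 4 proves the theorem and, as a supplement, shortens the accompanying analysis of an idealized solver on an example family of programs. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Preliminaries

In this section, we recall programs, networks, and the translation between them, following Bomanson and Janhunen (2020).

### 2.1 Programs, Nogoods, and Answer Sets

A *program* $P$ is a set of *normal rules*

$$a \leftarrow b_1,\dots,b_r,\ \mathrm{not}\ c_1,\dots,\mathrm{not}\ c_s \tag{1}$$

and *nogoods*, which are sets of signed atoms $\mathbf{T}a$ and $\mathbf{F}a$. It comes with a *signature* $\mathrm{At}(P)$ containing all of its atoms. We write $\mathrm{head}(P)$ for the set of heads $a$ of its rules.

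An *interpretation* $I\subseteq\mathrm{At}(P)$ lists the true atoms. It *satisfies* a rule unless it makes the body true and the head false. It satisfies a nogood unless it agrees with every signed atom in it. The *reduct* $P^I$ consists of the rules $a\leftarrow b_1,\dots,b_r$ obtained from those rules (1) of $P$ for which no $c_j$ is in $I$.

An *answer set* of $P$ is an interpretation $I$ that satisfies $P$ and is minimal under inclusion among the interpretations that satisfy $P^I$ and agree with $I$ outside $\mathrm{head}(P)$. The set of answer sets is $\mathrm{AS}(P)$. It is convenient to name the sets that enter this test. We call $J$ a *$P$-rival* of $I$ if

$$J\subseteq I,\qquad J \text{ satisfies } P^I,\qquad I\setminus J\subseteq\mathrm{head}(P).$$

An interpretation that satisfies $P$ is its own $P$-rival, and it is an answer set iff it has no other.

An *objective* $e$ is here a weighted sum of atoms, and its *value* $e(I)$ is the total weight of the atoms in $I$. An answer set of $P$ is *optimal* for $\langle P,e\rangle$ if no answer set of $P$ has a smaller value.

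### 2.2 Comparator Networks and Decompositions

Fix wires $1,\dots,n$ and levels $1,\dots,d$. A *comparator* $\langle i,j,l\rangle$ consists of two wires $i<j$ and a level $l$. It puts the smaller of its two incoming values on wire $i$ and the larger on wire $j$. A *network* $N$ is a set of comparators in which distinct comparators of the same level have no wire in common. A wire is *idle* at level $l$ if no comparator of that level uses it. A *sorting network* is a network whose output is nondecreasing for every input.

A *component*, or *confined network*, is a triple $\langle N',W,E\rangle$. Here $W$ is a set of wires, $E$ is a nonempty interval of levels, and $N'$ is a network whose comparators have both wires in $W$ and their levels in $E$. A *decomposition* $D$ of $N$ is a set of components whose networks have union $N$ and which are pairwise *compatible*: two distinct components never share both a wire and a level.

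### 2.3 Encoding Comparator Networks in ASP

The encoding uses atoms $x_{il}$ for $1\le i\le n$ and $0\le l\le d$, of which the $x_{i0}$ are the *input atoms*. For each comparator $\langle i,j,l\rangle\in N$, the program $\mathrm{ASP}(N)$ has the rules

$$x_{il}\leftarrow x_{i(l-1)},\,x_{j(l-1)}\qquad\quad x_{jl}\leftarrow x_{i(l-1)}\qquad\quad x_{jl}\leftarrow x_{j(l-1)}.$$

For each wire $i$ idle at level $l$, it has the rule $x_{il}\leftarrow x_{i(l-1)}$. Its heads are thus exactly the atoms $x_{il}$ with $l\ge1$. The signature of $P\cup\mathrm{ASP}(N)$ consists of $\mathrm{At}(P)$ and all atoms $x_{il}$.

We call an interpretation a *run* of $N$ if each $x_{il}$ with $l\ge1$ is true exactly when one of its rules in $\mathrm{ASP}(N)$ has a true body. With $v_{il}\in\{0,1\}$ denoting the truth value of $x_{il}$, this condition reads

$$
\begin{aligned}
&v_{il}=\min\{v_{i(l-1)},v_{j(l-1)}\},\quad v_{jl}=\max\{v_{i(l-1)},v_{j(l-1)}\} &&\text{for }\langle i,j,l\rangle\in N,\\
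&v_{il}=v_{i(l-1)} &&\text{for } i \text{ idle at level } l.
\end{aligned}
\tag{2}
$$

## 3 Moving Weights Over Components

In this section, we show that moving weight across a component does not change the value of a run. *Wire weights* are real matrices $\mathbf A=(a_{il})$ indexed like the atoms $x_{il}$. They define the objective $e_{\mathbf A}=\sum_{i,l}a_{il}x_{il}$.

**Definition 1.** A *transfer* of a real amount $c$ over a component $\langle N',W,\{p,\dots,q\}\rangle$ subtracts $c$ from $a_{i(p-1)}$ and adds $c$ to $a_{iq}$ for every $i\in W$. All other weights stay as they are.

The *weight propagation function* $\mathcal P_D$ of Bomanson and Janhunen performs one transfer over each component of $D$, in an order guided by the levels. Each amount is a minimum of current weights at level $p-1$. We will use neither the order nor the amounts.

**Example 1.** Let $N=\{\langle1,2,1\rangle,\langle2,3,2\rangle\}$. Decompose it into the components on wires $\{1,2\}$ at level 1, wire $\{3\}$ at level 1, and wires $\{2,3\}$ at level 2. Transfers of the amounts $3$, $4$, and $3$ over these components turn

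$$3x_{10}+5x_{20}+4x_{30}\qquad\text{into}\qquad 2x_{20}+3x_{11}+x_{31}+3x_{22}+3x_{32}.$$

Both objectives have the value $7$ in the run $\{x_{10},x_{30},x_{21},x_{31},x_{22},x_{32}\}$. ■

**Lemma 1.** *Let $D$ be a decomposition of a network $N$, and let $\mathbf U$ result from $\mathbf A$ by finitely many transfers over components of $D$. Then $e_{\mathbf U}(I)=e_{\mathbf A}(I)$ for every run $I$ of $N$.*

*Proof.* It suffices to consider one transfer, of an amount $c$ over $S=\langle N',W,\{p,\dots,q\}\rangle$. It changes the value of $I$ by $c\,(s_q-s_{p-1})$, where $s_l=\sum_{i\in W}v_{il}$.

Let $p\le l\le q$. A comparator of level $l$ with a wire in $W$ lies in a component that shares this wire and this level with $S$. By compatibility, that component is $S$, so both wires of the comparator are in $W$. Hence, at level $l$, the set $W$ is partitioned into compared pairs and idle wires. Since $\min\{y,z\}+\max\{y,z\}=y+z$, the equations (2) give $s_l=s_{l-1}$. Therefore $s_q=s_{p-1}$. □

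## 4 Application to Answer Set Optimization

In this section, we first prove the main theorem. We then turn to the performance bounds that accompany it in the original paper. The theorem does not depend on that second part.

### 4.1 Correctness of Optimization Rewriting

The case $\mathbf U=\mathcal P_D(\mathbf A)$ of the following result is Theorem 3 of Bomanson and Janhunen (2020).

**Theorem 1.** *Let $N$ be a comparator network, $D$ a decomposition of $N$, and $P$ a program whose signature contains the input atoms and no other atom $x_{il}$. Let $\mathbf A$ be wire weights with $a_{il}=0$ for all $l>0$, and let $\mathbf U$ result from $\mathbf A$ by finitely many transfers over components of $D$. Then there is a bijection*

$$f:\mathrm{AS}(P)\to\mathrm{AS}(P\cup\mathrm{ASP}(N))$$

*such that $e_{\mathbf A}(M)=e_{\mathbf U}(f(M))$ for every $M\in\mathrm{AS}(P)$.*

*Proof.* Write $V=\mathrm{At}(P)$, $R=\mathrm{ASP}(N)$, and $Q=P\cup R$. For $X\subseteq V$, let $f(X)$ be the least superset of $X$ that satisfies $R$. As $R$ has no negation, this set exists and is obtained by closing $X$ under the rules. Only heads of $R$ are added, so $f(X)\cap V=X$. In particular, $f$ is injective.

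For every $I\subseteq\mathrm{At}(Q)$ we have $Q^I=P^{I\cap V}\cup R$, and $\mathrm{head}(Q)$ consists of $\mathrm{head}(P)$ and all atoms outside $V$. Hence, for $J\subseteq I$,

$$J\text{ is a }Q\text{-rival of }I\iff J\text{ satisfies }R\text{ and }J\cap V\text{ is a }P\text{-rival of }I\cap V. \tag{3}$$

*Into.* Let $M\in\mathrm{AS}(P)$, so that $f(M)$ satisfies $Q$. By (3), any $Q$-rival $J$ of $f(M)$ satisfies $R$ and has $J\cap V=M$. It therefore contains $f(M)$, and so equals it. Thus $f(M)\in\mathrm{AS}(Q)$.

*Onto.* Let $I\in\mathrm{AS}(Q)$, so that $M=I\cap V$ satisfies $P$. Let $K$ be any $P$-rival of $M$, such as $M$ itself. Since $I$ contains $K$ and satisfies $R$, we have $f(K)\subseteq I$. By (3), $f(K)$ is a $Q$-rival of $I$, so $f(K)=I$. Intersecting with $V$ gives $K=M$. Thus $M\in\mathrm{AS}(P)$ and $f(M)=I$.

*Values.* Every atom $x_{il}\in f(M)$ with $l\ge1$ heads a rule of $R$ whose body is true in $f(M)$. Otherwise, deleting it would leave a smaller superset of $M$ satisfying $R$. As $f(M)$ also satisfies $R$, it is a run. By Lemma 1, $e_{\mathbf U}(f(M))=e_{\mathbf A}(f(M))$. This equals $e_{\mathbf A}(M)$, because only atoms of $V$ have nonzero weight in $\mathbf A$. □

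Since $f$ preserves all values, it preserves the least one.

**Corollary 1.** *Under the assumptions of Theorem 1, an answer set $M$ is optimal for $\langle P,e_{\mathbf A}\rangle$ iff $f(M)$ is optimal for $\langle P\cup\mathrm{ASP}(N),e_{\mathbf U}\rangle$.*

**Remark.** The original statement leaves implicit that the input atoms belong to $\mathrm{At}(P)$, as they are the atoms of an objective for $P$. Its semantics requires this, because atoms that head no rule are free. For example, the empty program over the empty signature has one answer set, whereas $\mathrm{ASP}(N)$ has $2^n$.

Under the usual semantics, where atoms that head no rule are false, the theorem holds even if some input atoms are missing from $\mathrm{At}(P)$. To see this, add them to $\mathrm{At}(P)$, and then add the nogood $\{\mathbf Ta\}$ for every $a\in\mathrm{At}(P)\setminus\mathrm{head}(P)$. The answer sets of the resulting program, without and with $\mathrm{ASP}(N)$, are the usual answer sets of $P$ and of $P\cup\mathrm{ASP}(N)$, and Theorem 1 applies to it.

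### 4.2 Performance on Binomial Programs

Bomanson and Janhunen also count the nogoods that an idealized solver, which never deletes any, needs for an optimality proof. We recall their setting.

For $0\le k\le n$, the *binomial program* $P^n_k$ chooses at least $k$ input atoms. It consists of a fact $g$, the rules $x_{i0}\leftarrow g,\mathrm{not}\ y_i$ and $y_i\leftarrow\mathrm{not}\ x_{i0}$ for each $i$, and the nogoods that forbid any $n-k+1$ input atoms from being false together. Every set $X$ of at least $k$ input atoms extends to the answer set $X\cup\{g\}\cup\{y_i\mid x_{i0}\notin X\}$.

The objective $\sum_i x_{i0}$ has optimum $k$, and one transfer over a whole network turns it into $\sum_i x_{id}$. The demand for a value below $k$ is expressed by $\Gamma_0$ before the rewriting and by $\Gamma_d$ after it, where

$$\Gamma_l=\bigl\{\{\mathbf Tx\mid x\in X\}\ \big|\ X\subseteq\{x_{1l},\dots,x_{nl}\},\ |X|=k\bigr\}.$$

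An *assignment* is a consistent set of signed atoms. The original paper spells out satisfaction for complete assignments, and we apply the same clause to partial ones: an assignment *satisfies* a nogood if it contains the complement of one of its members. A *supported model* of $P$ is an interpretation that satisfies $P$ and in which every true atom heads a rule with a true body. The set of nogoods $\Gamma_{\mathrm{supp}}(P)$ consists of the complete assignments that are not supported models.

**Definition 2.** A *propagator* $\pi$ for a set $\Gamma$ of nogoods maps each assignment that includes a nogood of $\Gamma$ to one such nogood. A *call history* for $P$ and $\pi$ is a sequence $A_1,\dots,A_m$ of such assignments in which each $A_t$ satisfies $\Gamma_{\mathrm{supp}}(P)$ and $\pi(A_1),\dots,\pi(A_{t-1})$. It is *complete* if $P\cup\{\pi(A_1),\dots,\pi(A_m)\}$ has no answer set.

In both proofs below, $I_t$ is any interpretation that extends $A_t$. It is a supported model that violates $\pi(A_t)$ and satisfies all earlier nogoods. The first bound and its argument are those of Proposition 2 in the original paper.

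**Proposition 1.** *Every complete call history for $P^n_k$ and a propagator $\pi$ for $\Gamma_0$ has length $\binom nk$.*

*Proof.* The nogoods $\pi(A_t)$ are distinct, since $I_t$ violates $\pi(A_t)$ and no earlier one. They also exhaust $\Gamma_0$. Indeed, if the nogood of a $k$-set $X$ were missing, the answer set whose true input atoms form $X$ would satisfy every $\pi(A_t)$, contrary to completeness. □

The second bound is Proposition 3 of the original paper, where it is derived from a normal form for nogoods and a congruence relation on programs. It is enough to observe that the number of true outputs drops with every call.

**Proposition 2.** *Let $N$ be a sorting network with $n$ wires and $d$ levels. Every call history for $P^n_k\cup\mathrm{ASP}(N)$ and a propagator $\pi$ for $\Gamma_d$ has length at most $n-k+1$.*

*Proof.* As a supported model, $I_t$ is a run. Since $N$ sorts, the set $Y_t=\{i\mid x_{id}\in I_t\}$ is a final segment of $\{1,\dots,n\}$. The nogood $\pi(A_t)$ is violated by $I_t$, so $|Y_t|\ge k$. For $t<m$ it is satisfied by $I_{t+1}$, so $Y_t\not\subseteq Y_{t+1}$. Final segments are nested, and therefore $n\ge|Y_1|>\dots>|Y_m|\ge k$. □

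For $k=\lfloor n/2\rfloor$, the first length is at least $2^n/(n+1)$ and the second is at most $\lceil n/2\rceil+1$.

## 5 Related Work

The closest work is that of Bomanson and Janhunen (2020), from which the rewriting and the statements of Section 4 are taken. We know of no other published proof of their theorem. The encoding of comparators appears in the work of Bomanson et al. (2016), and the binomial programs build on an example of Abío et al. (2013).

That definitions of fresh atoms leave answer sets essentially unchanged is a known principle, and we claim no novelty for it. Ferraris (2011) proves a lemma on explicit definitions for propositional theories. Harrison and Lifschitz (2016) extend it to recursive and infinitary definitions. Both results are derived from splitting theorems, so quoting either one would only move the work elsewhere. For negation-free rules added on top of a program, the two paragraphs after (3) are the whole argument.

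The properties of least models that we use go back to van Emden and Kowalski (1976), and the equations (2) are the completion (Clark 1978) of the rules of $\mathrm{ASP}(N)$. Lemma 1 is a level-by-level form of the cardinality argument of Bomanson and Janhunen, with the use of compatibility made explicit. Adding up local conservation equations is also a technique for certifying encodings of pseudo-Boolean constraints (Gocht et al. 2022).

## 6 Conclusion

In this paper, we derive the correctness of optimization rewriting over comparator networks directly from the definition of an answer set. Closing an answer set under the rules of the network gives both the bijection and the equations of the comparators. Summing these equations within a component shows that values are preserved. The order and the amounts of the transfers play no role, so other propagation strategies over a decomposition can be explored without a new correctness proof.
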